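# Distributed Linear Fixed Point Problems in $\ell_p$ Norms: Lower Bounds and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several workers each hold an affine $\gamma$-contraction and seek the fixed point of the average of their maps. With $H=1/(1-\gamma)$, plain iteration needs about $H$ communication rounds. In the Euclidean norm, local steps reduce this to $\sqrt H$. We determine what local steps achieve when the maps contract in an $\ell_p$ norm. For every $p\in[1,\infty]$ and relative accuracy $\varepsilon\le 1/H$, the optimal number of rounds of black-box procedures on networks of diameter $\Delta$ is
$$\Theta_p\big(\Delta H^{\omega_p}\log(1/\varepsilon)\big),\qquad \omega_p=\frac{\pi}{2\,(\pi-\arcsin|1-2/p|)}.$$
Thus local steps give a polynomial saving exactly when $1<p<\infty$, and the square root is attainable only for $p=2$. The lower bound splits a family of tilted chains between two distant groups of workers. The upper bound is attained by a new local method whose control variates are fractional sums of past disagreements.

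**Keywords:** distributed optimization; fixed point problems; lower and upper bounds; local methods; policy evaluation

## 1. Introduction

Many learning tasks are fixed point equations that do not come from minimizing a loss. When the data are spread over $M$ workers, such a task reads
$$\text{find } x^*\in\mathbb R^d \text{ with }\quad x^*=\frac1M\sum_{m=1}^M\mathcal T_m(x^*),\qquad \mathcal T_m(x)=\gamma P_mx+b_m, \tag{1}$$
where only worker $m$ can evaluate $\mathcal T_m$. Problem (1) is the noiseless form of federated linear stochastic approximation and temporal difference learning [17]. With stochastic matrices $P_m$, it is policy evaluation in the average of $M$ environments [10].

Suppose that all $P_m$ are nonexpansive in a common norm, and put $H=1/(1-\gamma)$. Iterating the averaged map gives relative error $\varepsilon$ after $H\log(1/\varepsilon)$ steps, each of which requires communication. Federated methods try to replace most of this communication by local work.

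For Euclidean norms they succeed. The operator $I-\mathcal T_m$ is then strongly monotone and cocoercive, and local steps with control variates need only $\tilde O(\sqrt H)$ averagings [18, 25]. That analysis depends on the inner product. Bellman operators, however, contract in $\ell_\infty$, and under a mismatch of distributions they may contract in a weighted $\ell_p$ norm only for $p>2$.

How many rounds can local steps save in such norms? To our knowledge, no dimension-free bound better than that of plain iteration was known for any $p\ne2$. We answer the question for all $p$.

### 1.1. Our contributions

Throughout the paper,
$$\theta=\arcsin\Big|1-\frac2p\Big|,\qquad \beta=1-\frac{2\theta}{\pi},\qquad \omega=\omega_p=\frac1{1+\beta}=\frac{\pi}{2(\pi-\theta)}. \tag{2}$$

• **Lower bounds.** Every black-box procedure needs $\Omega(\Delta H^{\omega}\log(1/\varepsilon))$ rounds, however much local computation it uses (Theorem 3.1). The constants are absolute. The bound extends to arbitrary deterministic procedures that are not told the basis defining the norm (Theorem 3.2).

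• **Optimal algorithm.** For $1<p<\infty$ we give a local method with $O_p(\Delta H^\omega\log(H/\varepsilon))$ rounds (Theorem 4.1). It needs no similarity between the workers, and it uses the norm only through $p$. Each worker evaluates its map $\tilde O_p(H)$ times, as in plain iteration.

| norm | previous upper | upper | lower |
|---|---|---|---|
| $p=2$ | $H^{1/2}$ [25] | $H^{1/2}$ | $H^{1/2}$ (also [1, 22]) |
| $p=4$ or $4/3$ | $H$ | $H^{3/5}$ | $H^{3/5}$ |
| $1<p<\infty$, $p\neq2$ | $H$ | $H^{\omega_p}$ | $H^{\omega_p}$ |
| $p=1$ or $\infty$ | $H$ | $H$ | $H$ |

*Table 1. Communication rounds for problem (1), without the factor $\Delta$ and logarithms. In the third row, $1/2<\omega_p<1$.*

### 1.2. Related works

• **Lower bounds.** Our starting point is the construction of Beznosikov, Samokhin and Gasnikov [4] for saddle point problems. They write the chain matrix of [24] as the mean of two block diagonal matrices and give the halves to distant nodes, so that every link of the chain costs a trip across the network. This way of splitting goes back to [1, 22]. We keep the splitting and replace the blocks by norm-one projections of $\ell_p$. Our new ingredient is a direct sum of chains with different tilts, whose spectra together form a corner. Spectra of products of projections are studied in [3].

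• **Local methods.** Local fixed point iterations were analyzed in [16]. Control variates for local steps appear in [11], and their accelerating effect was proved in [18] for minimization and in [25] for variational inequalities. Linear stochastic approximation is treated in [17]. These analyses are Euclidean. Recent work also covers affine variational inequalities with homogeneous workers [7], monotone inclusions over networks [20], and saddle point problems with distributed variables [15].

• **Non-Euclidean fixed points.** Linear speedup in the number of samples for federated contractive iterations is shown in [12]. Salgia and Chi [21] prove that a class of Q-learning methods needs nearly $H$ rounds to obtain such a speedup. Their obstruction is statistical, while ours holds with exact evaluations. Single-machine lower bounds in $\ell_\infty$ are given in [9], and polynomial-time algorithms for $\ell_p$-contractions with even $p$ in [6].

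• **Tools.** The angle $\theta$ comes from an inequality of Liskevich and Perelmuter [13]. Conformal maps are a classical way to design and bound polynomial iterations [8]; see [2, 23] for related uses of complex analysis in optimization. Our fractional weights are those of the fractional trapezoidal rule [14]. The resisting oracle technique is from [19].

## 2. Settings and assumptions

We fix $p\in[1,\infty]$ and $\gamma\in(0,1)$. The norm is $\|x\|=\|\Phi x\|_p$, where $\Phi$ is a real matrix with trivial kernel. The choice $\Phi=I$ gives $\ell_p$, and a diagonal $\Phi$ gives a weighted $\ell_p$ norm.

**Assumption 1.** *For all $m$ and all $x\in\mathbb R^d$, $\|P_mx\|\le\|x\|$.*

Under this assumption (1) has a unique solution. All methods start from the origin, and $\hat x$ is an *$\varepsilon$-solution* if $\|\hat x-x^*\|\le\varepsilon\|x^*\|$.

The workers are the vertices of a connected undirected graph of diameter $\Delta\geq1$. A run with $K$ communication rounds has local phases $0,\dots,K$, and round $j$ takes place between phases $j-1$ and $j$. Our main model is that of [1, 4, 22], adapted to (1).

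**Definition 2.1.** In a *black-box procedure* $\mathtt{BBP}(T,K)$, worker $m$ keeps a linear subspace $\mathcal M_m$, initially $\{0\}$.

• **Local computation:** the worker picks $x\in\mathcal M_m$ and adds $\mathcal T_m(x)$ to this subspace. It does so at most $T$ times in total, where $T=\infty$ is allowed.

• **Communication:** each $\mathcal M_m$ is replaced by its sum with the subspaces of the neighbours of $m$.

• **Output:** any $\hat x\in\mathcal M_1+\dots+\mathcal M_M$.

The coefficients of the linear combinations are unrestricted. Hence the model contains local iterations, control variates, momentum, local proximal steps, Krylov methods and Anderson mixing. We also consider a model with no span condition.

**Definition 2.2.** A *deterministic procedure* with parameters $(T,K)$, $T<\infty$, knows $p$, $\gamma$, $d$ and the graph, but not $\Phi$. Each worker evaluates its map at no more than $T$ points and sends arbitrary messages to its neighbours. Points and messages are deterministic functions of what the worker has seen. The output is any function of what all the workers have seen.

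## 3. Lower bounds

The hard instance is built from the matrices
$$Q(\xi)=\frac1{2\cosh\xi}\begin{pmatrix}e^{\xi}&e^{-(1-2/p)\xi}\\ e^{(1-2/p)\xi}&e^{-\xi}\end{pmatrix},\qquad \xi\ge0. \tag{3}$$
Each is a projection of norm one in $\ell_p$. We call $\xi$ its tilt.

Arrange $2L$ coordinates in a ring. Let $\Pi_1$ apply $Q(0)$ to every pair $(2j-1,2j)$, and let $\Pi_2$ apply $Q(\xi)$ to every pair $(2j,2j+1)$. We give $\Pi_1$ and $\Pi_2$ to the two ends of a path. Then $K$ rounds produce only polynomials of degree $O(1+K/\Delta)$ in $\Pi_1\Pi_2$.

For one tilt, the nonzero eigenvalues of $\Pi_1\Pi_2$ lie on an ellipse. As the tilt varies, these ellipses enclose a lens with a corner of half-angle $\theta$ at the point $1$. Solving (1) amounts to approximating a function with a pole at distance about $1/H$ from this corner, which requires degree $H^\omega$.

**Theorem 3.1.** *Let $p\in[1,\infty]$ and $H\ge36$, and let $\Delta\ge1$ and $K\ge0$ be integers. There is a problem (1) on a network of diameter $\Delta$, satisfying Assumption 1 with $\Phi=I$ and having $x^*\ne0$, such that the output of every $\mathtt{BBP}(\infty,K)$ obeys*
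$$\|\hat x-x^*\|\ \ge\ \frac14\exp\Big(-\frac{20\,(K/\Delta+2)}{H^{\omega}}\Big)\|x^*\|. \tag{4}$$
*The matrices $P_m$ have nonnegative entries, and they are stochastic when $p=\infty$.*

**Theorem 3.2.** *For the same $p,H,\Delta,K$ and any finite $T$, there are a dimension $d$ and a network of diameter $\Delta$ with the following property. For every deterministic procedure with parameters $(T,K)$, some problem (1) with $x^*\neq0$ satisfies Assumption 1 with an invertible $\Phi$, and the output on this problem obeys (4).*

In both models an $\varepsilon$-solution therefore requires
$$K\ge\Delta\Big(\frac{H^\omega}{20}\log\frac1{4\varepsilon}-2\Big).$$
This is $\Omega(\Delta H^\omega\log(1/\varepsilon))$ when $\varepsilon\le1/8$ and $H$ exceeds an absolute constant. For $p\in\{1,\infty\}$ we have $\omega=1$, so plain iteration is optimal. In particular, local steps cannot improve the worst-case order of communication for heterogeneous policy evaluation in the sup norm. The proofs are in Appendix B.

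## 4. Optimal algorithm

Let $1<p<\infty$ and $A_m=I-\gamma P_m$. Worker $m$ computes $A_mu=u-\mathcal T_m(u)+\mathcal T_m(0)$ with one new evaluation. For $z\in\mathbb C$ define
$$\psi(z)=|1+z|^p-1-p\operatorname{Re}z,\qquad \kappa_p=\sup_{z\ne0}\frac{\psi(-z)}{\psi(z)}.$$
Lemma A.2 shows that $1\le\kappa_p<\infty$. Set
$$\eta=\frac1{2+\kappa_p},\qquad \mu=\frac1{pH},\qquad \delta=\Big(\frac{\eta\mu}{11}\Big)^{\omega},\qquad \rho=1-\delta. \tag{5}$$
The weights $c_j$ of the control variates are given by
$$V(\zeta)=\lambda\Big[\Big(\frac{1+\zeta}{1-\zeta}\Big)^{\beta}-(1-\zeta)^2\Big],\qquad V(\rho\zeta)=\sum_{j\ge1}c_j\zeta^j, \tag{6}$$
where $\lambda>0$ is chosen so that $V(\rho)=1/\eta$. All complex powers use the principal branch. Since $V(0)=0$, the control variate involves only averages that have already been communicated. Finally, put $a=4\lambda\rho$ and $\tau=1/(1+a-a\eta)$.

> **Algorithm 1. Local Method with Fractional Control Variates**
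>
> **Parameters:** number of iterations $k$, number of local steps $N$.
>
> **Initialization:** average $b=\frac1M\sum_m\mathcal T_m(0)$ and set $v_m^{-1}=0$.
>
> **for** $t=0,\dots,k-1$ **do**
>
> 1. Worker $m$ forms $r_m^t=b+av_m^{t-1}-\sum_{j=1}^tc_j\,(v_m^{t-j}-\bar v^{t-j})$.
> 2. Starting from $u=0$, it repeats $N$ times: $u\leftarrow u-\tau\big((1-a\eta)A_mu+au-r_m^t\big)$.
> 3. It sets $v_m^t=u-\eta A_mu$.
> 4. The workers average $\bar v^t=\frac1M\sum_mv_m^t$.
>
> **Output:** $\hat x=\bar v^{k-1}+\eta b$.

An average is computed along a shortest-path tree in at most $2\Delta$ rounds, with one vector per message. Algorithm 1 fits both Definition 2.1 and Definition 2.2.

**Theorem 4.1.** *Let $1<p<\infty$ and $\varepsilon\in(0,1)$, and let Assumption 1 hold. Put*
$$\Lambda=\log\frac{1000}{\eta\mu^2\delta^2\varepsilon},\qquad k=\lceil\Lambda/\delta\rceil,\qquad N=\lceil2\Lambda/\delta^\beta\rceil.$$
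*Then Algorithm 1 returns an $\varepsilon$-solution. Its numbers of rounds and of evaluations per worker are*
$$K=O_p\Big(\Delta H^{\omega}\log\frac{2H}\varepsilon\Big),\qquad T=O_p\Big(H\log^2\frac{2H}\varepsilon\Big).$$
*The constants depend only on $p$.*

The proof is in Appendix C.

**Discussions.**

• For $\varepsilon\le1/H$, the bounds on $K$ in Sections 3 and 4 agree up to a factor depending only on $p$. For $1/H<\varepsilon\le1/8$ they differ by at most a further factor $\log H$.

• Apart from the damping $\rho^j$, the weights $c_j$ decay like $j^{\beta-1}$. For $p=2$ they are eventually constant, and the control variate is a running sum as in [11, 18]. A running sum shifts the phase of a signal by $\pi/2$. In $\ell_p$ the disagreement between workers can contribute a further phase $\theta$, and the order $\beta$ keeps the total within $\pi/2$.

• Consider policy evaluation with stochastic $P_m$. Suppose some positive distribution $\nu$, possibly unknown, satisfies $\nu P_m\le\gamma^{-c}\nu$ for all $m$ and a constant $c\ge1$. By Jensen's inequality, $\gamma P_m$ has norm at most $\gamma^{1-c/p}$ in $L_p(\nu)$. For $c\ge2$ this certifies no contraction in $L_2(\nu)$. Theorem 4.1 still applies with $p=2c$ and factor $\sqrt\gamma$, and gives $\tilde O_c(\Delta H^{\omega_{2c}})$ rounds. We do not claim optimality on this subclass.

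• The lower bounds also hold for the larger class of nonlinear contractions, so the square-root rate fails there for every $p\ne2$. The upper bound uses linearity. For nonlinear maps and $p\notin\{1,2,\infty\}$, we only know that the exponent lies in $[\omega_p,1]$.

• The lower bounds do not cover procedures that transmit the matrices, or that leave the span by using a known $\Phi$ or random queries. Algorithm 1 stores $k$ vectors per worker, and we do not study sampling noise.

# Supplementary Material

## A. General facts and technical lemmas

In this section $1<p<\infty$. For $z\in\mathbb C$ let $J(z)=|z|^{p-2}\bar z$, with $J(0)=0$. On $\mathbb C^d$ we use the norm $\|u\|=\|\Phi u\|_p$ and the pairing
$$[f,u]=\sum_i(\Phi f)_i\,J\big((\Phi u)_i\big).$$
The pairing is linear in $f$. It satisfies $[u,u]=\|u\|^p$ and $|[f,u]|\le\|f\|\,\|u\|^{p-1}$.

Assumption 1 remains true on $\mathbb C^d$. Indeed, $\|u\|^p$ is a fixed multiple of $\int_0^{2\pi}\|\operatorname{Re}(e^{\mathrm it}u)\|^pdt$, and a real matrix commutes with taking real parts.

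**Lemma A.1** (see [13]). *For all $x,y\in\mathbb C$, the number $(x-y)(J(x)-J(y))$ lies in the closed sector $\Sigma=\{z:|\arg z|\le\theta\}\cup\{0\}$.*

**Proof.** Let $h=x-y$. At a point $z\ne0$, the derivative of $J$ in the direction $h$ is
$$|z|^{p-2}\Big(\frac p2\,\bar h+\Big(\frac p2-1\Big)\frac{\bar z}{z}\,h\Big).$$
Its product with $h$ equals $\frac p2|z|^{p-2}|h|^2\big(1+(1-2/p)e^{\mathrm i\varphi}\big)$ for some real $\varphi$. This lies in $\Sigma$, because $|1-2/p|=\sin\theta$. Now integrate along the segment from $y$ to $x$. The sector is a convex cone, and a possible singularity at $z=0$ is integrable since $p>1$. $\square$

**Lemma A.2.** *We have $1\le\kappa_p<\infty$. Moreover, for all $x,y\in\mathbb C$ and $w=(1-\eta)x+\eta y$,*
$$p\operatorname{Re}\big((x-y)J(w)\big)\ge|x|^p-|y|^p.$$

**Proof.** The function $\psi$ is convex, vanishes at $0$ and is positive elsewhere. Near zero,
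$$\psi(z)=\tfrac p2\big((p-1)(\operatorname{Re}z)^2+(\operatorname{Im}z)^2\big)+O(|z|^3).$$
So the continuous ratio $\psi(-z)/\psi(z)$ tends to $1$ at zero. It also tends to $1$ at infinity, which proves the first claim.

Put $t=\eta/(1-\eta)=1/(1+\kappa_p)$. By convexity, $\psi(-tz)\le t\psi(-z)\le\psi(z)$.

If $w=0$, then $|x|=t|y|$ and the inequality holds. Otherwise divide $x$ and $y$ by $w$, which divides both sides by $|w|^p$. Then $w=1$, $y=1+z$ and $x=1-tz$ for some $z$, and
$$|x|^p-|y|^p=\psi(-tz)-\psi(z)+p\operatorname{Re}(x-y)\le p\operatorname{Re}(x-y).\qquad\square$$

The next lemma shows that a short step of a contraction is firmly nonexpansive in the sense of [5], with a margin.

**Lemma A.3.** *The matrix $R_m=I-\eta A_m$ is invertible, and $S_m=A_mR_m^{-1}$ satisfies $\operatorname{Re}[S_mv,v]\ge\mu\|v\|^p$ for all $v\in\mathbb C^d$.*

**Proof.** Invertibility follows from $\|\eta A_m\|\le2\eta\le2/3$. Write $v=R_mu=(1-\eta)u+\eta\gamma P_mu$. Then $\|v\|\le\|u\|$ and $S_mv=u-\gamma P_mu$. Apply Lemma A.2 to the coordinates of $\Phi u$ and $\gamma\Phi P_mu$ and sum:
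$$p\operatorname{Re}[S_mv,v]\ge\|u\|^p-\|\gamma P_mu\|^p\ge(1-\gamma^p)\|u\|^p\ge(1-\gamma)\|v\|^p.\qquad\square$$

## B. Proof of Theorems from Section 3

Here $p\in[1,\infty]$. Until Section B.4, $\|\cdot\|$ is the standard $\ell_p$ norm.

### B.1. Tilted chains

Let $\alpha=e^\xi/(2\cosh\xi)$. The matrix (3) factors as $Q(\xi)=gh^\top$, where
$$g=\big(\alpha^{1/p},(1-\alpha)^{1/p}\big),\qquad h=\big(\alpha^{1-1/p},(1-\alpha)^{1-1/p}\big).$$
The vector $g$ has norm one, $h$ has dual norm one, and $h^\top g=1$. Hence $Q(\xi)$, $\Pi_1$ and $\Pi_2$ are nonnegative projections of norm one. For $p=\infty$ they are stochastic.

Let $L\varphi\in2\pi\mathbb Z$, and consider the vector whose entries $2j-1$ and $2j$ both equal $e^{\mathrm ij\varphi}$. It lies in the range of $\Pi_1$. After applying $\Pi_2$, these two entries become
$$e^{\mathrm ij\varphi}(Q_{21}e^{-\mathrm i\varphi}+Q_{22})\qquad\text{and}\qquad e^{\mathrm ij\varphi}(Q_{11}+Q_{12}e^{\mathrm i\varphi}).$$
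The projection $\Pi_1$ averages them. So the vector is an eigenvector of $\Pi_1\Pi_2$ with eigenvalue
$$z(\xi,\varphi)=\frac12\Big(1+\frac{\cosh\big((1-2/p)\xi-\mathrm i\varphi\big)}{\cosh\xi}\Big). \tag{7}$$

Let $Z$ be the bounded set of all values (7) with $\xi\ge0$ and $\varphi\in\pi\mathbb Q\setminus\pi\mathbb Z$. For a real $z_0>1$ put
$$\sigma_0=(1-1/z_0)^{\omega},\qquad \Gamma=\frac{1+\sigma_0}{1-\sigma_0}.$$

**Lemma B.1.** *Every complex polynomial $r$ of degree at most $n$ satisfies $|r(z_0)|\le\Gamma^n\sup_Z|r|$.*

**Proof.** Assume $\sup_Z|r|=1$. For fixed $\xi$, the points (7) trace an ellipse. By density and the maximum principle, $|r|\le1$ on and inside each of these ellipses. We first show that $|r|\le1$ on the lens
$$\mathcal Z=\{z:\ |\arg(1/z-1)|\le\theta\}\cup\{0,1\}.$$

If $\theta=0$, the lens is $[0,1]$, which is the ellipse with $\xi=0$. Let $\theta>0$ and write $z=x+\mathrm iy$. The lens is then the convex set
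$$|z|^2+|y|\cot\theta\le x. \tag{8}$$
By continuity it suffices to treat points where (8) is strict. The point $z$ is enclosed by the ellipse of tilt $\xi>0$ if
$$(2x-1)^2+4y^2\coth^2(\xi\sin\theta)\le\frac{\cosh^2(\xi\sin\theta)}{\cosh^2\xi}.$$
We have $\coth^2t\le1+t^{-2}$. Since $(\log\cosh t)'\le t$ for $t\ge0$, the right side is at least $\exp(-\xi^2\cos^2\theta)\ge1-\xi^2\cos^2\theta$. So it is enough that
$$4|z|^2-4x+\frac{4y^2}{\xi^2\sin^2\theta}+\xi^2\cos^2\theta\le0.$$
The infimum over $\xi>0$ of the sum of the last two terms is $4|y|\cot\theta$. As (8) is strict, a suitable $\xi$ exists.

Now consider, for $\operatorname{Re}\sigma\ge0$,
$$F(\sigma)=r\Big(\frac1{1-\sigma^{1+\beta}}\Big)\Big(\frac{1-\sigma}{1+\sigma}\Big)^n.$$
The only zero of $1-\sigma^{1+\beta}$ in this half-plane is the simple zero $\sigma=1$. Thus $F$ is holomorphic in the open half-plane, continuous up to its boundary, and has a finite limit at infinity.

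On the imaginary axis, $-\sigma^{1+\beta}$ is zero or has argument $\pm\theta$, because $(1+\beta)\pi/2=\pi-\theta$. There $r$ is evaluated on $\mathcal Z$, so $|F|\le1$. The maximum principle gives $|F(\sigma_0)|\le1$, which is the claim. $\square$

**Lemma B.2.** *For given $n$ and $z_0$, there are finitely many points $z_i\in Z$ and weights $w_i>0$ with $\sum_iw_i=1$ such that*
$$|r(z_0)|\le2\Gamma^n\sum_iw_i|r(z_i)|\qquad\text{whenever }\deg r\le n.$$

**Proof.** The quantity $\sup_Z|r|$ is a norm on the polynomials of degree at most $n$. Its unit sphere is compact and is covered by the open sets $\{r:|r(z)|>1/2\}$, $z\in Z$. A finite subcover gives points $z_i$ with $\max_i|r(z_i)|\ge\frac12\sup_Z|r|$ for all such $r$.

By Lemma B.1 and the Hahn–Banach theorem, $r(z_0)=\sum_i\alpha_ir(z_i)$ for some coefficients with $\sum_i|\alpha_i|\le2\Gamma^n$. Discard the zero coefficients and take $w_i$ proportional to $|\alpha_i|$. $\square$

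### B.2. The problem and its placement on the network

Take a path with $M=\Delta+1$ vertices and let $m_0=\lceil M/4\rceil$. Let $B_1$ be the first $m_0$ vertices and $B_2$ the last $m_0$. The distance between these groups is $D=M-2m_0+1\ge\Delta/2$. Define
$$f=\frac{m_0}M\ge\frac14,\qquad s=\frac{1-\gamma}{\gamma f},\qquad z_0=(1+s)^2,\qquad \ell=\Big\lfloor\frac KD\Big\rfloor+1,\qquad n=\Big\lceil\frac\ell2\Big\rceil+1.$$
Note that $n\le K/\Delta+2$.

Let $z_i=z(\xi_i,\varphi_i)$ and $w_i$ be given by Lemma B.2. Choose $L\geq 2$ with $L\varphi_i\in2\pi\mathbb Z$ for all $i$. Take one ring of tilt $\xi_i$ for each $i$. From now on $\Pi_1$ and $\Pi_2$ denote the direct sums over these rings, and $C=\Pi_1\Pi_2$.

Let $y$ be the vector whose entries $2j-1$ and $2j$ on ring $i$ equal $(w_i/(2L))^{1/p}\cos(j\varphi_i)$. Then $\Pi_1y=y$ and $\|y\|\le1$.

**Lemma B.3.** *Every real polynomial $r$ of degree at most $n$ satisfies $\|r(C)y\|\ge\frac14\Gamma^{-n}|r(z_0)|$.*

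**Proof.** On ring $i$, the entries of $r(C)y$ are $(w_i/(2L))^{1/p}\operatorname{Re}\big(r(z_i)e^{\mathrm ij\varphi_i}\big)$.

Since $e^{2\mathrm i\varphi_i}\ne1$, the mean over $j$ of $|\operatorname{Re}(r(z_i)e^{\mathrm ij\varphi_i})|^2$ equals $|r(z_i)|^2/2$. Each real part is at most $|r(z_i)|$ in absolute value, so the mean of the absolute values is at least $|r(z_i)|/2$.

An $L_p$ norm with respect to a probability measure dominates the $L_1$ norm. Hence $\|r(C)y\|\ge\frac12\sum_iw_i|r(z_i)|$, and Lemma B.2 applies. $\square$

We assign
$$P_m=\begin{cases}\Pi_1,&m\in B_1,\\ \Pi_2,&m\in B_2,\\ I,&\text{otherwise},\end{cases}\qquad\qquad b_m=b:=\gamma f\,(z_0I-C)y. \tag{9}$$
Assumption 1 holds and $\Pi_1b=b$. After division by $\gamma f$, equation (1) becomes
$$\big((2+s)I-\Pi_1-\Pi_2\big)x=(z_0I-C)y.$$
Its solution is
$$x^*=(1+s)y+\Pi_2y. \tag{10}$$
To check this, note that $\Pi_1x^*=(1+s)y+Cy$ and $\Pi_2x^*=(2+s)\Pi_2y$. In particular, $\|x^*\|\le2+s$.

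Next we describe what the workers can reach. Put $g_0=b$. Let $g_i=\Pi_2g_{i-1}$ for odd $i$ and $g_i=\Pi_1g_{i-1}$ for even $i\ge2$, and define
$$E_i=\operatorname{span}\{g_0,\dots,g_i\}.$$
Because $\Pi_1$ and $\Pi_2$ are projections, $E_i$ is invariant under $\Pi_1$ for even $i$ and under $\Pi_2$ for odd $i$.

Write $(m,j)$ for phase $j$ of worker $m$. For $j\ge1$, its *predecessors* are the pairs $(m',j-1)$ where $m'$ is $m$ or a neighbour of $m$. The *level* of $(m,j)$ is the smallest nonnegative integer that is at least the level of each predecessor, is even if $m\in B_1$, and is odd if $m\in B_2$. By construction,
$$\mathcal T_m(E_i)\subseteq E_i\qquad\text{whenever some phase of worker $m$ has level } i. \tag{11}$$

**Lemma B.4.** *All levels in phases $0,\dots,K$ are at most $\ell$.*

**Proof.** Take a pair of level $i\ge1$ and follow predecessors of the same level for as long as possible. At the last pair, the level was rounded up from $i-1$. Its worker therefore belongs to $B_1$ if $i$ is even and to $B_2$ if $i$ is odd.

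If $i\ge2$, this pair has a predecessor of level $i-1$. Repeating the argument from there leads to a worker of the other group, at least $D$ phases earlier. By induction, level $i$ does not occur before phase $(i-1)D$. $\square$

### B.3. Proof of Theorem 3.1

By (11) and induction on the phases, the memory of a worker during a phase of level $i$ lies in $E_i$. Lemma B.4 then gives $\hat x\in E_\ell$. We prove (4) for every such $\hat x$.

Since $\Pi_1g_i=C^{\lceil i/2\rceil}b$, there is a real polynomial $q$ of degree at most $n-1$ with $\Pi_1\hat x=q(C)(z_0I-C)y$. By (10),
$$\Pi_1(x^*-\hat x)=r(C)y,\qquad r(z)=1+s+z-(z_0-z)q(z).$$
Here $\deg r\le n$ and $r(z_0)=(1+s)(2+s)\ge\|x^*\|$. As $\Pi_1$ has norm one, Lemma B.3 yields
$$\|\hat x-x^*\|\ge\tfrac14\Gamma^{-n}r(z_0)\ge\tfrac14\Gamma^{-n}\|x^*\|.$$
The first inequality with $\hat x=0$ also shows that $x^*\ne0$.

It remains to estimate $\Gamma$. We have
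$$1-1/z_0\le2s\le\frac8{H-1}\le\frac9H.$$
Since $H\ge36$ and $1/2\le\omega\le1$, it follows that $\sigma_0\le\min\{1/2,\,9H^{-\omega}\}$. The function $\log\frac{1+\sigma}{1-\sigma}$ is convex on $[0,1/2]$, so
$$\log\Gamma\le2\sigma_0\log3\le20H^{-\omega}.$$
Together with $n\le K/\Delta+2$, this gives (4). $\square$

### B.4. Proof of Theorem 3.2

Let $d_0$ be the dimension of problem (9), and let $d=d_0+MT+1$. Add $MT+1$ dummy coordinates and set $\mathcal T_m'(x,x')=(\mathcal T_m(x),0)$. We construct an invertible $\Phi$ and give the procedure the maps $\Phi^{-1}\mathcal T_m'\Phi$. They satisfy Assumption 1 in the norm $\|\Phi\cdot\|_p$, and the solution is $\Phi^{-1}(x^*,0)$.

We define $\Phi$ as an injective linear map on a growing subspace $U\subseteq\mathbb R^d$, initially $\{0\}$. Let $W$ be the span of the dummy basis vectors used so far. For $i=0,\dots,\ell$, stage $i$ goes as follows.

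1. Extend $U$ and $\Phi$ so that $\Phi(U)=E_i\oplus W$.
2. Run all phases of level $i$ in chronological order. Their predecessors have level at most $i$, so they have already been run and all incoming messages are determined.
3. When worker $m$ queries a point $x\notin U$, add $x$ to $U$ and map it to an unused dummy basis vector. In every case $\Phi x\in E_i\oplus W$. By (11), $\mathcal T_m'(\Phi x)\in\Phi(U)$, and we answer with its preimage.

By Lemma B.4, every phase is run in some stage. After the last stage, treat the output $\hat x$ as one more query point, and then extend $\Phi$ to a bijection of $\mathbb R^d$. At most $MT+1$ dummy vectors are used.

All answers agree with the final maps, so the deterministic procedure does output $\hat x$ on this problem. Since $\Phi\hat x\in E_\ell\oplus W$,
$$\|\Phi\hat x-(x^*,0)\|_p\ge\min_{x\in E_\ell}\|x-x^*\|_p.$$
Section B.3 bounds the right side as required. $\square$

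## C. Proof of the Theorem from Section 4

We embed (1) in a family of linear systems indexed by a point $\zeta$ of the unit disc. At $\zeta=0$ the workers are decoupled, and at $\zeta=\rho$ the system is equivalent to (1). Up to the errors of the local steps, Algorithm 1 sums the Taylor series of the solution.

### C.1. The parameters

From $\eta\le1/3$, $\mu\le1$ and $\omega\ge1/2$ we get $\delta\le1/2$. Therefore
$$\tfrac34\,\delta^{-\beta}\le\Big(\frac{1+\rho}{\delta}\Big)^\beta-\delta^2\le2\delta^{-\beta},\qquad\text{and so}\qquad\frac{\delta^\beta}{2\eta}\le\lambda\le\frac{4\delta^\beta}{3\eta}.$$
Using $\delta^{1+\beta}=\eta\mu/11$ and $\rho\ge1/2$, we obtain
$$4\lambda\delta\le\frac\mu2,\qquad\delta^\beta\le a\le\frac6\eta. \tag{12}$$
The function $\big(\frac{1+\zeta}{1-\zeta}\big)^\beta=\exp(2\beta\operatorname{artanh}\zeta)$ has nonnegative Taylor coefficients. Hence
$$\sum_{j\ge1}|c_j|\le\lambda\Big(\frac{1+\rho}{1-\rho}\Big)^\beta+4\lambda\le\frac1\eta+5\lambda\le\frac8\eta. \tag{13}$$

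### C.2. A holomorphic family of problems

For $\mathbf v=(v_1,\dots,v_M)\in(\mathbb C^d)^M$, let $\bar v=\frac1M\sum_mv_m$ denote the mean, and put
$$\|\mathbf v\|_M=\Big(\frac1M\sum_m\|v_m\|^p\Big)^{1/p}.$$
Then $\|\bar v\|\le\|\mathbf v\|_M$. With $S_m$ from Lemma A.3, define for $|\zeta|<1$
$$(\mathcal L(\zeta)\mathbf v)_m=S_mv_m+4\lambda(\rho-\zeta)v_m+V(\zeta)(v_m-\bar v).$$
Write $\mathbf b=(b,\dots,b)$, where $b=\frac1M\sum_mb_m$.

**Lemma C.1.** *The vectors $v_m^*=R_mx^*$ satisfy $\mathcal L(\rho)\mathbf v^*=\mathbf b$ and $x^*=\bar v^*+\eta b$.*

**Proof.** Equation (1) says that $\frac1M\sum_mA_mx^*=b$. Hence $\bar v^*=x^*-\eta b$ and $v_m^*-\bar v^*=\eta(b-A_mx^*)$. Now use $S_mv_m^*=A_mx^*$ and $V(\rho)=1/\eta$. $\square$

The following estimate is where the order $\beta$ is used.

**Lemma C.2.** *For every $|\zeta|<1$, the operator $\mathcal L(\zeta)$ is invertible and $\|\mathcal L(\zeta)^{-1}\|_M\le2/\mu$.*

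**Proof.** Fix $\mathbf v$ and put $x_{mi}=(\Phi v_m)_i$. Symmetrizing over pairs of workers gives
$$\mathcal D:=\frac1M\sum_m[v_m-\bar v,v_m]=\frac1{2M^2}\sum_{m,m',i}(x_{mi}-x_{m'i})\big(J(x_{mi})-J(x_{m'i})\big).$$
Lemma A.1 shows that $\mathcal D\in\Sigma$, and Hölder's inequality shows that $|\mathcal D|\le2\|\mathbf v\|_M^p$.

The number $\frac{1+\zeta}{1-\zeta}$ has positive real part. Its $\beta$-th power therefore has argument at most $\beta\pi/2=\pi/2-\theta$ in absolute value. The product of this power with $\mathcal D$ has nonnegative real part, and so
$$\operatorname{Re}\big(V(\zeta)\mathcal D\big)\ge-2\lambda|1-\zeta|^2\,\|\mathbf v\|_M^p.$$
Combining this with Lemma A.3 and $\rho-\zeta=(1-\zeta)-\delta$, we get
$$\operatorname{Re}\frac1M\sum_m\big[(\mathcal L(\zeta)\mathbf v)_m,v_m\big]\ge\Big(\mu-4\lambda\delta+2\lambda\big(2\operatorname{Re}(1-\zeta)-|1-\zeta|^2\big)\Big)\|\mathbf v\|_M^p.$$
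Here $2\operatorname{Re}(1-\zeta)-|1-\zeta|^2=1-|\zeta|^2\ge0$. By (12), the right side is at least $\frac\mu2\|\mathbf v\|_M^p$. By Hölder's inequality, the left side is at most $\|\mathcal L(\zeta)\mathbf v\|_M\|\mathbf v\|_M^{p-1}$. The claim follows, since the dimension is finite. $\square$

Thus $\mathcal L(\zeta)^{-1}=\sum_{j\ge0}G_j\zeta^j$ is holomorphic in the unit disc. Cauchy's estimate and Lemma C.1 give
$$\|G_j\|_M\le\frac2\mu,\qquad\mathbf v^*=\sum_{j\ge0}\rho^jG_j\mathbf b. \tag{14}$$

### C.3. Local steps

**Lemma C.3.** *The iterates of Algorithm 1 satisfy $(S_m+aI)v_m^t=r_m^t+e_m^t$, where $\|e_m^t\|\le e^{-\Lambda}\|r_m^t\|$.*

**Proof.** Put $U_m=\tau(1-a\eta)\gamma P_m$. Then $A_m+aR_m=\tau^{-1}(I-U_m)$, and the local step is $u\leftarrow U_mu+\tau r_m^t$. After $N$ steps, $u=\tau\sum_{i<N}U_m^ir_m^t$. Since $v_m^t=R_mu$,
$$(S_m+aI)v_m^t=(A_m+aR_m)u=r_m^t-U_m^Nr_m^t.$$

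If $a\eta\le1$, then $\|U_m\|\le\frac{1-a\eta}{1-a\eta+a}\le\frac1{1+a}$. If $a\eta>1$, then $\|U_m\|\le\frac{\eta}{1-\eta}\le\frac12$. By (12), in both cases
$$\|U_m\|\le\frac1{1+\delta^\beta}\le\exp(-\delta^\beta/2).$$
The choice of $N$ gives $\|U_m^N\|\le e^{-\Lambda}$. $\square$

### C.4. Proof of Theorem 4.1

Expand $\mathcal L(\rho\zeta)=\sum_{j\ge0}\mathcal L_j\zeta^j$. By (6) and $a=4\lambda\rho$,
$$(\mathcal L_0\mathbf v)_m=(S_m+aI)v_m,\qquad(\mathcal L_1\mathbf v)_m=-av_m+c_1(v_m-\bar v),$$
and $(\mathcal L_j\mathbf v)_m=c_j(v_m-\bar v)$ for $j\ge2$. Lemma C.3 and the definition of $r_m^t$ therefore say that
$$\sum_{j=0}^t\mathcal L_j\mathbf v^{t-j}=\mathbf b+\mathbf e^t.$$
The inverse of the power series $\sum_j\mathcal L_j\zeta^j$ is $\sum_j\rho^jG_j\zeta^j$. Hence
$$\mathbf v^t=\sum_{j=0}^t\rho^jG_j(\mathbf b+\mathbf e^{t-j}). \tag{15}$$

We claim that for all $t$,
$$\|\mathbf e^t\|_M\le\frac{89\,e^{-\Lambda}}{\eta\mu\delta}\,\|b\|\le\|b\|. \tag{16}$$
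The second inequality follows from the definition of $\Lambda$. Suppose the first holds for all indices below $t$. By (14) and (15), $\|\mathbf v^j\|_M\le4\|b\|/(\mu\delta)$ for $j<t$. Then (12) and (13) give
$$\|\mathbf r^t\|_M\le\|b\|+\Big(a+2\sum_j|c_j|\Big)\frac{4\|b\|}{\mu\delta}\le\frac{89\,\|b\|}{\eta\mu\delta}.$$
Lemma C.3 now proves (16) for $t$.

Subtract (14) from (15) with $t=k-1$. By Lemma C.1,
$$\|\hat x-x^*\|=\|\bar v^{k-1}-\bar v^*\|\le\|\mathbf v^{k-1}-\mathbf v^*\|_M\le\frac{2\|b\|}{\mu\delta}\Big(\rho^k+\frac{89\,e^{-\Lambda}}{\eta\mu\delta}\Big).$$
We have $\rho^k\le e^{-\Lambda}$, and $b=\frac1M\sum_mA_mx^*$ gives $\|b\|\le2\|x^*\|$. Therefore
$$\|\hat x-x^*\|\le\frac{360\,e^{-\Lambda}}{\eta\mu^2\delta^2}\,\|x^*\|\le\varepsilon\|x^*\|.$$

Finally, $\delta^{-1}=(11pH/\eta)^\omega$, $\delta^{-1-\beta}=11pH/\eta$ and $\Lambda=O_p(\log(2H/\varepsilon))$. The algorithm uses at most $2\Delta(k+1)$ rounds and $k(N+1)+1$ evaluations per worker. This gives the stated bounds on $K$ and $T$. $\square$
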